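# Short Proofs of the Weyl Property and the Minimal Subsystem Theorem for p-Systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Marchi, Puente, and Vera de Serio proved two theorems on p-systems of linear inequalities in $\mathbb R^n$: a solution is an extreme point exactly when its active gradients span the space, and there is an equivalent subsystem without redundant inequalities. Both are derived here from one application of the Bolzano–Weierstrass theorem, followed in the second case by Zorn's lemma. Neither proof uses duality, truncation, or the theory of finite systems. The finite approximating systems of the original paper are then recovered without recursion. The solution set may be unbounded and may have empty interior.

## 1. INTRODUCTION

This note concerns systems $\sigma=\{a_t\cdot x\ge b_t,\ t\in T\}$ in $\mathbb R^n$ with an arbitrary index set and a nonempty solution set. When $T$ is finite, the extreme points are the solutions whose active gradients span $\mathbb R^n$ (the *Weyl property* [8]), and redundant inequalities can be deleted until none is left. Both facts can fail when $T$ is infinite.

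E. Marchi, R. Puente, and V. N. Vera de Serio [6] showed that both hold for their class of p-systems. They first study the boundary of a cone in $\mathbb R^{n+1}$ to prove that a p-system with bounded solution set has an equivalent finite subsystem. Truncation and the finite case then give the Weyl property [6, Theorem 3.6]. A recursion over growing rectangles, with further analysis of the associated cones, gives the minimal subsystem [6, Theorem 4.7 and Corollary 4.8].

We prove these results under the same hypothesis, starting from the observation that near a solution of a p-system only its finitely many active inequalities can be violated. The Weyl property is immediate from this. The same observation shows that the intersection of a chain of equivalent subsystems is again equivalent, so a minimal one exists. The finite reduction on which [6] rests becomes a final corollary.

The closest later work is that of E. J. Anderson, M. A. Goberna, and M. A. López [1] (see also [5]). They show that p-systems belong to the larger class of locally polyhedral systems and characterize extreme points in that class. Thus the local viewpoint is known, and no priority is claimed for Lemma 3.2, which is an elementary form of that inclusion. The perturbation in Theorem 3.3 is the usual one from linear programming. R. L. Smith and C. T. Ryan [7, Proposition 2] use it for compact sets in locally convex spaces, assuming among other things a positive lower bound on the inactive slacks. Section 3 joins these two steps with no intermediate theory.

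The larger saving is in Section 4, for whose main results I know no earlier proof besides the one in [6]. The use of Zorn's lemma is modeled on the fact, used by R. Arens and J. Dugundji [2], that a point-finite cover has an irreducible subcover. Following a segment until it leaves the solution set is also a familiar device, for instance in K. L. Clarkson's method of removing redundancy [3].

Section 2 fixes the notation, Section 3 proves the Weyl property, and Section 4 treats minimal subsystems and their finite approximations.

## 2. PRELIMINARIES AND NOTATION

We identify an inequality $s$ with its coefficient vector $(a_s;b_s)\in\mathbb R^{n+1}$ and write
$$s(x)=a_s\cdot x-b_s .$$
The inequality is *active* at $x$ if $s(x)=0$ and *violated* at $x$ if $s(x)<0$. For a system $\sigma$, put
$$F(\sigma)=\{x: s(x)\ge0\text{ for all }s\in\sigma\},\qquad \sigma(x)=\{s\in\sigma:s(x)=0\}.$$
The system is *consistent* if $F(\sigma)\ne\emptyset$. Systems with the same solution set are *equivalent*. An inequality is *redundant* if its deletion leaves the solution set unchanged, and a system with no such inequality is *minimal*.

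The *reduced system* of a consistent system is obtained by discarding the inequalities with $a_s=0$, scaling the remaining vectors $(a_s;b_s)$ to Euclidean length one, and removing repetitions. Reduction preserves the solution set and the span of the active gradients at each point. Once a representative in $\sigma$ is fixed for each reduced inequality, subsystems of the reduced system lift to subsystems of $\sigma$, preserving solution sets, inclusions, finiteness, and minimality. Hence all proofs may be carried out for reduced systems, in which
$$|s(x)-s(y)|\le\|x-y\|. \tag{1}$$

Let $K(\sigma)$ be the convex cone generated by $\sigma$ and $(0;-1)$. It too is unchanged by reduction. It is closed when $\sigma$ is finite, and for every consistent $\sigma$ the extended Farkas lemma [4, 5] states that
$$\operatorname{cl}K(\sigma)=\{(a;b):a\cdot x\ge b\text{ for all }x\in F(\sigma)\}. \tag{2}$$
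These two facts are used only for parts (ii) and (v) of Theorem 4.6, which are themselves statements about cones.

EXAMPLE 2.1. The system $\{x\ge-1/k,\ k=1,2,\dots\}$ in $\mathbb R$ has solution set $[0,\infty)$. No inequality is active at the extreme point $0$. The equivalent subsystems are exactly the infinite ones, so none of them is minimal.

## 3. ACTIVE INEQUALITIES AND THE WEYL PROPERTY

DEFINITION 3.1 [6]. A *p-system* is a consistent system $\sigma$ such that $a\cdot x>b$ whenever $x\in F(\sigma)$ and $(a;b)$ is a limit of distinct members of the reduced system.

LEMMA 3.2. *Let $\sigma$ be a reduced p-system and let $x\in F(\sigma)$. Then $\sigma(x)$ is finite, and there is an open ball $B(x)$ centered at $x$ on which every $s\in\sigma\setminus\sigma(x)$ is positive.*

*Proof.* The set $\{s\in\sigma:s(x)<\delta\}$ is finite for some $\delta>0$. Otherwise we could choose distinct $s_k\in\sigma$ with $0\le s_k(x)<1/k$, and a subsequence of these unit vectors would converge to some $(a;b)$ with $a\cdot x=b$, contrary to Definition 3.1. Decrease $\delta$ until this finite set equals $\sigma(x)$. By (1), the open ball of radius $\delta$ has the required property. ∎

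THEOREM 3.3. *A solution $x$ of a p-system $\sigma$ is an extreme point of $F(\sigma)$ if, and only if, $\{a_s:s\in\sigma(x)\}$ spans $\mathbb R^n$.*

*Proof.* Assume $\sigma$ reduced. By Lemma 3.2, for all sufficiently short vectors $d$,
$$x+d\in F(\sigma)\ \text{ and }\ x-d\in F(\sigma)\quad\Longleftrightarrow\quad a_s\cdot d=0\ \text{ for all }s\in\sigma(x).$$
The left side has arbitrarily short nonzero solutions $d$ exactly when $x$ is not extreme. The right side has them exactly when the active gradients do not span $\mathbb R^n$. ∎

## 4. MINIMAL SUBSYSTEMS AND FINITE APPROXIMATIONS

Throughout this section $F$ denotes the closed convex set $F(\sigma)$.

LEMMA 4.1. *Let $\sigma$ be a reduced p-system, let $x\in F$ and $y\notin F$, and let $z$ be the last point of $F$ on the segment from $x$ to $y$. Then every equivalent subsystem of $\sigma$ contains a member of $\sigma(z)$ that is violated at $y$.*

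*Proof.* Take $w\in(z,y]\cap B(z)$. Since $w\notin F$, the subsystem contains some $s$ with $s(w)<0$. Lemma 3.2 forces $s(z)=0$, and then $s(y)<0$ because $s$ is affine. ∎

THEOREM 4.2. *Every p-system has an equivalent minimal subsystem.*

*Proof.* Assume $\sigma$ reduced, and let $\nu$ be the intersection of a nonempty chain of equivalent subsystems, ordered by inclusion. Given $y\notin F$, take $z$ as in Lemma 4.1. Since $\sigma(z)$ is finite, some member $\mu$ of the chain satisfies $\mu\cap\sigma(z)=\nu\cap\sigma(z)$. By the lemma, this set contains an inequality violated at $y$. Thus $F(\nu)=F$. Zorn's lemma now gives an equivalent subsystem that is minimal under inclusion, and such a subsystem has no redundant inequality. ∎

This is Corollary 4.8 of [6]. In the terminology used there, every p-polyhedral set (the solution set of a p-system) is g-polyhedral (the solution set of a minimal system). Theorem 4.7 of [6] also provides nested finite approximations, which we now read off from the minimal subsystem.

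CONSTRUCTION 4.3. Let $\sigma$ be a reduced p-system and $\tau$ an equivalent minimal subsystem. Take polytopes $P_m=F(\pi^m)$, with each $\pi^m$ finite, such that
$$P_1\subset P_2\subset\cdots,\qquad \bigcup_mP_m=\mathbb R^n,\qquad F\cap\operatorname{int}P_1\ne\emptyset. \tag{3}$$
The rectangles used in [6] are one such choice. Define
$$\tau^m=\{s\in\tau: s\text{ is active at some point of }F\cap\operatorname{int}P_m\}.$$
Clearly $\tau^m\subset\tau^{m+1}$.

CLAIM 4.4. *The system $\tau^m$ is finite, and $F(\tau^m)\cap P_m=F\cap P_m$.*

*Proof.* Cover the compact set $F\cap P_m$ by finitely many balls $B(x_i)$ with $x_i\in F$. By Lemma 3.2, $\tau^m$ lies in the finite set $\bigcup_i\sigma(x_i)$.

The inclusion $F\subset F(\tau^m)$ is clear. Given $y\in P_m\setminus F$, apply Lemma 4.1 to the subsystem $\tau$, with $x\in F\cap\operatorname{int}P_m$. Since $z\in[x,y)\subset\operatorname{int}P_m$, the inequality it provides belongs to $\tau^m$. Hence $y\notin F(\tau^m)$. ∎

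We may therefore choose $\rho^m\subset\pi^m$, minimal under inclusion, such that $\omega^m=\tau^m\cup\rho^m$ has solution set $F\cap P_m$.

CLAIM 4.5. *We have $\bigcup_m\tau^m=\tau$, and each $\omega^m$ is minimal.*

*Proof.* Let $s\in\tau$. Since $\tau$ is minimal, some point $y_s$ violates $s$ and no other member of $\tau$. For large $m$ we have $y_s\in P_m\setminus F$, and then $s\in\tau^m$ by Claim 4.4.

Now fix $m$ and let $s\in\tau^m$ be active at $x\in F\cap\operatorname{int}P_m$. Every point of $(x,y_s]$ violates $s$ and satisfies the rest of $\tau$, and those near $x$ also satisfy $\pi^m$. So $s$ is not redundant in $\omega^m$. No member of $\rho^m$ is redundant either, by the choice of $\rho^m$. ∎

This yields the full statement of [6, Theorem 4.7].

THEOREM 4.6. *Let $\sigma$ be a p-system, and let the finite systems $\pi^m$ define polytopes $P_m$ satisfying (3). There are finite minimal systems $\omega^m=\tau^m\cup\rho^m$, with $\tau^m\subset\sigma$, $\rho^m\subset\pi^m$, and $F(\omega^m)=F(\sigma)\cap P_m$, such that the following hold for all $m$ and for $\tau=\bigcup_m\tau^m$:*

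(i) $F(\omega^m)\subset F(\omega^{m+1})\subset F(\sigma)$;

(ii) $K(\omega^m)\supset K(\omega^{m+1})\supset K(\sigma)$;

(iii) $\tau^m\subset\tau^{m+1}\subset\sigma$;

(iv) *$\tau$ is equivalent to $\sigma$*;

(v) $\bigcap_mK(\omega^m)=\operatorname{cl}K(\tau)=\operatorname{cl}K(\sigma)\supset K(\sigma)\supset K(\tau)=\bigcup_mK(\tau^m)$;

(vi) *$\tau$ is minimal*.

*Proof.* After reduction, Theorem 4.2, the construction, and the two claims give everything except (ii) and (v). By (2), the closed cone $K(\omega^m)$ consists of the inequalities valid on $F\cap P_m$. These sets increase to $F=F(\tau)$, which gives (ii) and, by (2) again, the first two equalities in (v). The inclusions in (v) are obvious. The last equality holds because every finite subset of $\tau$ lies in some $\tau^m$. ∎

COROLLARY 4.7 [6, Theorem 3.5]. *A p-system with bounded solution set has an equivalent finite subsystem, so its solution set is a polytope.*

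*Proof.* Choose $P_1$ with $F\subset\operatorname{int}P_1$ in Construction 4.3. Then all the $\tau^m$ coincide, and $\tau=\tau^1$ is finite. ∎

REMARK 4.8. The open half-spaces $\{x:s(x)<0\}$, $s\in\sigma$, cover $\mathbb R^n\setminus F$, and Theorem 4.2 extracts an irreducible subcover. The cover need not be point-finite: in the p-system $\{x\ge0\}\cup\{x\ge-t,\ 1\le t\le2\}$, the point $-3$ violates every inequality. Lemma 4.1 takes the place of point-finiteness. Among the inequalities violated at a given point, it singles out a finite set that every equivalent subsystem must meet.
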